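# Free Exploration among Strangers: How Many Agents Does It Take When Reward Heterogeneity Is Unknown?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ agents who play $K$-armed Gaussian bandits side by side for $T$ rounds and share their observations. Their reward means are unknown and unrelated, a case in which cooperation has been regarded as useless. We compare them with an oracle that knows the population and gives every agent the Bayes-optimal policy for it. We construct one algorithm whose average regret is, on every population, at most a constant times one plus the oracle's, provided $M\ge T^{a}$ for a fixed $a>\max\{3/2,(K+2)/4\}$. The constant does not depend on $T$, $M$ or the means. In particular, whenever knowledge of the population would make regret bounded, cooperation makes it bounded without that knowledge. For every smaller exponent this is impossible. We also determine the critical exponent under restrictions on the gaps and on the number of agent types. With gaps bounded below it is $3/2$ for every $K$. Finally, because the agents act simultaneously, the constant must grow with $K$ for any polynomial number of agents.

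## 1 INTRODUCTION

In cooperative multi-agent bandits, agents pull arms in parallel and pool what they see. Wang et al. [2023] introduced a heterogeneous model, MA2B-HR, in which arm $k$ has mean $\omega^{(i)}_k=\mu(k)+\nu^{(i)}(k)$ for agent $i$. When the agent-specific terms $\nu^{(i)}$ are known, an arm that is best for one agent is explored at no cost for everybody, and regret can be constant in $T$. When these terms are unknown, the vectors $\omega^{(i)}$ are arbitrary. Wang et al. set this case aside (their Appendix B.1), on the ground that the agents then have nothing useful to share.

This paper studies that case. Other agents' rewards do not measure the arms of agent $i$, but they do show which mean vectors occur and how often. That knowledge can make exploration unnecessary. For example, an agent need not test a second arm if nobody with a history like hers has profited from one.

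The natural benchmark is therefore the best single-agent policy designed with full knowledge of the population. It exploits any structure that the population happens to have, such as clusters, low rank or linear constraints. We ask: *can agents who are told nothing match this benchmark, and how many agents does it take?*

### 1.1 CONTRIBUTIONS

**A universal algorithm.** Our algorithm, CrowdExp, matches the benchmark up to a constant factor and an additive constant, with no logarithmic loss (Theorem 4.3). The means are arbitrary fixed vectors. All agents start together, and every pull counts toward regret.

**The critical number of agents.** We identify the exponent of $T$ above which this guarantee holds and below which it fails for every algorithm (Theorems 4.1 and 4.3). Table 1 lists the main cases. One algorithm attains all of them without knowing which applies.

Table 1: Critical number of agents, up to an arbitrarily small change in the exponent.

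| Populations | Critical $M$ |
|---|---|
| $O(T^\beta)$ distinct mean vectors, $\beta\le 1/2$ | $T^{1+\beta}$ |
| Gaps bounded below, any $K$ | $T^{3/2}$ |
| Unrestricted, $K\le4$ | $T^{3/2}$ |
| Unrestricted, $K\ge4$ | $T^{(K+2)/4}$ |

**A price for simultaneity.** Our factor is $O(K)$ for sufficiently large polynomial $M$. For polynomial $M$, no algorithm achieves a factor $o(\log K)$ (Theorem 4.2).

### 1.2 TECHNICAL COMPARISON TO PRIOR WORK

Meta-bandit methods learn a prior from completed tasks [Kveton et al., 2021, Simchowitz et al., 2021]. Here no task is completed before round $T$, and the agents who explore on behalf of others pay for it. Moreover, the benchmark can be as small as a constant, so we cannot afford even one restart per doubling of time.

CrowdExp never estimates the prior. It arranges exploration in tiers, where higher tiers involve fewer agents and collect more data per agent. Each tier measures how much better the next tier's advice is, and spends about that amount on every arm. We charge this spending to the pulls of the unknown optimal policy. The exponent comes from counting distinguishable histories, each discounted by the cost of reaching it. Appendix A discusses related work and the origins of our tools.

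## 2 MODEL AND NOTATIONS

There are $M$ agents and $K\ge2$ arms. Agent $i$ has an unknown mean vector $\omega^{(i)}\in[0,1]^K$, and we call $(\omega^{(i)})_{i\le M}$ the *population*. In each of $T$ rounds, every agent pulls an arm $k$ and receives an independent $\mathcal N(\omega^{(i)}_k,1)$ reward. Actions and rewards are shared after each round. An algorithm knows $K,M,T$ and may use shared randomness.

Let $\Delta_k(\omega)=\max_{k'}\omega_{k'}-\omega_k$. If agent $i$ pulls $J_t^{(i)}$ in round $t$, the *average regret* is
$$\mathrm R_T=\frac1M\sum_{i=1}^M\sum_{t=1}^T\mathbb E\,\Delta_{J_t^{(i)}}(\omega^{(i)}).$$
Let $R_T(\pi,\omega)$ be the expected regret of a single-agent policy $\pi$ on $\omega$. For a distribution $G$ on $[0,1]^K$, define
$$\mathrm B_T(G)=\inf_\pi\int R_T(\pi,\omega)\,dG(\omega).$$
Unless stated otherwise, $G$ is the empirical distribution of the population, and $\mathrm B_T=\mathrm B_T(G)$ is the *oracle regret*.

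For $\beta,\gamma\in[0,\infty]$, let $\mathcal P(\beta,\gamma)$ be the class of populations such that

- there are at most $3T^\beta$ distinct mean vectors, and
- each agent's two largest means differ by at least $T^{-\gamma}/8$.

Thus $\mathcal P(\infty,\infty)$ contains all populations. Define
$$\alpha=\alpha(\beta,\gamma)=\max_{0\le u\le\min\{\gamma,1/2\}}\left[1-u+\min\left\{\beta,\frac{1+(K-2)u}{2}\right\}\right].\tag{1}$$
In particular, $\alpha(\infty,\infty)=\max\{3/2,(K+2)/4\}$ and $1\le\alpha\le 3K/4$.

Throughout, $L=\lceil\ln T\rceil^2$, $\eta=1/L$, and $C$ denotes absolute constants. Asymptotic notation refers to $T\to\infty$ with $K$ and the theorems' parameters $\varepsilon,a$ fixed. It is uniform in $M$ and the population, and $\tilde O$ hides powers of $\ln T$. A quantity is *negligible* if it decays faster than every power of $T$.

## 3 THE CrowdExp ALGORITHM

The algorithm takes a parameter $\varepsilon\in(0,1]$. Set
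$$\xi=\varepsilon/4,\qquad D=\lceil1/\xi\rceil,\qquad q=\lceil6/\varepsilon\rceil,$$
$$N=\min\{MT^{-\varepsilon K/2},T^{2K}\},\qquad N_h=\lceil NT^{-h\xi}\rceil .$$

### 3.1 RECORDS AND STATES

A *record* consists of a sample count $n_k\ge1$ and an empirical mean $x_k$ for each arm. Round $n_k$ down to a power $\tilde n_k$ of $1+L^{-3}$, and let $r_k=\sqrt{L/\tilde n_k}$ be the *radius* of arm $k$. Round $x_k$ down to a multiple $\tilde x_k$ of $L^{-3}r_k$. The pair $s=(\tilde n,\tilde x)$ is the record's *state*. A state determines the following objects.

- The *box* is $\Theta(s)=\prod_k[\tilde x_k-r_k,\tilde x_k+r_k]$.
- The *leader* $k_0$ maximizes $\tilde x_k-r_k$, and $\underline x$ is the maximum value.
- Arm $k$ is a *contender* if $\tilde x_k+3r_k\ge\underline x$. The state is *settled* if $k_0$ is the only contender.
- The *width* $w$ is six times the largest radius of a contender.
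- The *visible gap* of arm $k$ is $v_k=(\underline x-\tilde x_k-r_k)_+$. The arm is *near* if $v_k\le w$, and *far* otherwise.
- The *level* is $\lambda=\max\{1,\max_k(v_k/r_k)^2\}$.

A state is *$\ell$-ripe* if it is settled, or if every contender has $\tilde n_k\ge\frac12\min\{\ell,\lambda^2\}$.

### 3.2 STACKS AND JOBS

A *stack* has one *tape* of independent rewards for each arm. An entry is drawn, by a real pull, when it is first needed. A stack of height $H$ has *tiers* $0,\dots,H$. Each tier holds a count vector, initially all ones, and its record is formed from the corresponding prefixes of the tapes. Different stacks use different rewards.

Time is divided into *steps*. Let $\ell_j=2^{\lfloor(j-1)/L\rfloor}$, and call the $L$ steps with a common value of $\ell_j$ a *window*. Step $j$ has four phases of $(q+1)K\ell_j$ rounds each.

Every agent runs a *personal stack* of height $0$. In addition, for each tier $h\le D$ and step $j$ there is a *team* $(h,j)$ of $N_h$ *jobs*. Before round 1, each job is assigned to an independent, uniformly random agent. The job runs its own stack of height $\min\{h+1,D\}$ from step 1. It takes part in Phases 2 and 3 of step $j$ only, and then ends.

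An agent serves her personal stack and up to $q$ jobs in rotation. If some agent receives more than $q$ jobs, the algorithm acts arbitrarily.

---

**Algorithm 1** CrowdExp, step $j$, with $\ell=\ell_j$

**Phase 1 (update).** In each stack, process the tiers in increasing order. For $h\ge1$, first raise the counts of tier $h$ to at least those of tier $h-1$. Then, while the tier's state is not $\ell$-ripe, add one to the count of a contender with largest radius. Call the resulting state $S_j^h$.

**Phase 2 (prices).** For each $h$ and $s$, the *group* of $s$ consists of the jobs in team $(h,j)$ with $S_j^h=s$. Let $m$ be its size. We define a recommended arm $b$ and an error allowance $e$.

If $s$ is settled, put $b=k_0$ and $e=0$. Otherwise put
$$\sigma_t=\sqrt{L/(mt)},\qquad f=\sigma_\ell+L^3w/m,\qquad e=\min\{2w,10f\},$$
with $f=\infty$ when $m=0$. Give far arms the price $p_k=v_k$ and near arms the price $p_k=0$.

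- If $10f\ge2w$, the group is *thin*. Put $b=k_0$.
- Otherwise the group is *thick*. Start with all near arms active. In pass $t=1,\dots,\ell$, each member pulls each active arm once, using fresh rewards. After the pass, remove every arm whose pooled mean trails the best active pooled mean by more than $4\sigma_t$, and set its price to that deficit. Finally, let $b$ be the active arm with the best pooled mean.

**Phase 3 (budgets, for $h<D$).** For a thin group put $\theta=e$.

In a thick group, each member looks up the values $b',e'$ that tier $h+1$ assigns to that member's state $S_j^{h+1}$. It sets $\tilde b=b'$ if $b'$ is near in $s$, and $\tilde b=k_0$ otherwise. It also sets $\tilde e=\min\{e',3w\}$. It then pulls $\tilde b$ afresh $\ell$ times. Let $\hat\delta$ be the pooled mean of these rewards minus the pooled mean of $b$. Let $\bar e$ be the group average of $\tilde e$. Put
$$\theta=(\hat\delta)_++\bar e+e.$$

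**Phase 4 (purchases).** In settled states put $\rho_k=0$. In other states put $\rho_k=1$ if $h=D$ or $p_k\le\theta$, and $\rho_k=\theta/p_k$ otherwise. The map $s\mapsto(b,e,\rho)$ is *table* $(h,j)$.

Tier $h$ of every stack looks up its state in this table. It increases each count $n_k$ by an unbiased random rounding of $\ell\rho_k$ to an adjacent integer, but never beyond the smallest power of two greater than $n_k$.

**Spare rounds.** In all other rounds, an agent pulls the arm that table $(0,j-1)$ recommended for her personal stack. In step 1 she pulls arm 1.

---

Each stack or job needs at most $K\ell$ pulls per phase. For Phase 1, this holds because ripening never raises a count above $\ell$. The schedule is therefore feasible.

## 4 THEORETICAL RESULTS

**Theorem 4.1 (Lower bound on the number of agents).** *Fix $K\ge2$, $\beta,\gamma\in[0,\infty]$ and $\varepsilon\in(0,1]$, and let $\iota=\varepsilon/(4K)$. For all large $T$, all $M\le T^{\alpha-\varepsilon}$ and every cooperative algorithm:*

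*(i) some population in $\mathcal P(\beta,\gamma)$ has $\mathrm R_T\ge\frac\iota2(\ln T)(\mathrm B_T+1)$;*

*(ii) if $\gamma=\infty$, some population in $\mathcal P(\beta,\gamma)$ has $\mathrm B_T\le1$ and $\mathrm R_T\ge T^{\iota}/20$.*

**Theorem 4.2 (Lower bound on the factor).** *There is an absolute $c>0$ with the following property. Fix $K\ge4$ and $a>0$. For all large $T$, all $M\le T^a$ and every cooperative algorithm, some population has $\mathrm R_T\ge c(\ln K)(\mathrm B_T+1)$.*

**Theorem 4.3 (Regret upper bound).** *Let $K\ge2$, $\varepsilon\in(0,1]$ and $T\ge T_0(K,\varepsilon)$. For all $\beta,\gamma$, all $M\ge T^{\alpha(\beta,\gamma)+\varepsilon K}$ and every population in $\mathcal P(\beta,\gamma)$, CrowdExp satisfies*
$$\mathrm R_T\le\frac{CK}{\varepsilon^2}\,(\mathrm B_T+1).$$

Since $\varepsilon$ is arbitrary, (1) is the critical exponent for every $K,\beta,\gamma$. The additive $1$ is unavoidable: identical agents have $\mathrm B_T=0$ but must guess in the first round.

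**Remark 4.4 (Free exploration).** Any single-agent regret bound that exploits a structure of the population also bounds $\mathrm B_T$. CrowdExp inherits that bound without being told the structure.

For example, suppose that all agents have the same best mean and gaps bounded below, while their best arms and other means are arbitrary. Knowing the best mean and a lower bound on the gaps permits regret bounded in $T$ [Bubeck et al., 2013]. So $T^{a}$ agents, for any fixed $a>3/2$, have bounded average regret without knowing either. In isolation, each would need order $\ln T$ regret under any consistent policy [Lai and Robbins, 1985].

**Remark 4.5 (Any number of agents).** A smaller population can be padded with simulated agents whose means are all zero. These add no regret to either side. Hence, for every $M$ and every population,
$$M\,\mathrm R_T\le CK\varepsilon^{-2}\left(M\,\mathrm B_T+M+T^{\max\{3/2,(K+2)/4\}+\varepsilon K}\right).$$

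## 5 CONCLUSION

With enough agents, cooperation replaces knowledge of the population up to a constant factor, even when the agents' bandits are unrelated. Formula (1) gives the required number. The best factor, which lies between order $\log K$ and order $K$, remains open. Our result is asymptotic in $T$, and we have not optimized $T_0$.

## A RELATED WORKS

Our starting point is Wang et al. [2023], whose free exploration requires known agent-specific means. The closest result for unknown heterogeneity is negative. Wang et al. [2021] consider $T>M$ and unknown dissimilarity between agents. They show that an algorithm with sublinear worst-case total regret has gap-dependent regret essentially that of isolated agents. All our thresholds are at least $T$, so the results are compatible. Positive results typically impose a model, such as clusters [Pal et al., 2023] or a population spread around an unknown center [Huang et al., 2025].

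Competing with the Bayes rule for the empirical distribution is the compound decision problem of Robbins [1951]. Polyanskiy and Wu [2021] study its rates for estimation, and Adusumilli et al. [2026] treat estimation after adaptive experiments. In our problem the sampling policy itself is the decision.

Azar et al. [2013], Kveton et al. [2021] and Simchowitz et al. [2021] transfer knowledge across successive bandit tasks. Simchowitz et al. allow arbitrary priors, with an additive loss of order $T^2$ times the prior's error in total variation. With a known prior, Guha and Munagala [2014] and Sellke and Valiant [2026] prove factor-two guarantees for the number of suboptimal pulls of Thompson sampling. We know of no published constant-factor guarantee against the Bayes-optimal regret of an arbitrary unknown population.

Several of our tools are borrowed. Sampling inversely to a gap goes back to Abe and Long [1999]; see also Foster and Rakhlin [2020]. Spending equally on several options and charging one of them to the optimum is a standard device, used for priced queries by Charikar et al. [2002]. Phase 2 is successive elimination [Even-Dar et al., 2006]. Theorem 4.2 combines the halving adversary of online covering (see Alon et al. [2009]) with moment matching [Lepski et al., 1999].

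## B ADDITIONAL DISCUSSION ON MODEL

### B.1 RANDOM POPULATIONS

Suppose the vectors $\omega^{(i)}$ are drawn independently from an arbitrary law $G_0$. An agent who knows $G_0$ can simulate all the others. So no cooperative algorithm, even one tailored to $G_0$, has expected average regret below $\mathrm B_T(G_0)$.

On the other hand, $\mathbb E\,\mathrm B_T(G)\le\mathrm B_T(G_0)$, because $\mathrm B_T$ is an infimum of linear functions. Theorem 4.3 therefore makes CrowdExp competitive with *every cooperative algorithm*, for every $G_0$ at once.

### B.2 AVERAGE VERSUS INDIVIDUAL REGRET

The guarantee concerns the average agent, as usual in compound decision theory. If each individual agent were required to have regret $T^{o(1)}$ on all populations, the argument of Lai and Robbins [1985] would apply to each agent separately.

## C PROOFS

### C.1 PRELIMINARY LEMMAS

**Lemma C.1** ([Lattimore and Szepesvári, 2020, Chapters 14–15]). *Let $P,P'$ be the laws of the history under populations $\omega,\omega'$, and let $n^{(i)}_k$ count the pulls of arm $k$ by agent $i$. Then*
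$$\mathrm{KL}(P,P')=\tfrac12\sum_{i,k}\mathbb E_P[n_k^{(i)}]\,(\omega_k^{(i)}-\omega_k'^{(i)})^2.$$
*For any laws $P,P'$ and event $E$, we have $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ and $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P,P')/2}$.*

**Lemma C.2** (Bernstein's inequality). *Let $\bar X$ be the average of $m$ i.i.d. variables in $[0,3w]$ with mean $d$, and let $L\ge3$. With probability at least $1-2e^{-L}$,*
$$|\bar X-d|\le\sqrt{6wdL/m}+2wL/m\le\eta d+L^3w/m.$$

**Lemma C.3.** *Let $s$ be the state of a record with counts $n$, and let $\omega\in\Theta(s)\cap[0,1]^K$.*

*(i) Every optimal arm is a contender, and every contender has $\Delta_k\le w$.*

*(ii) Near arms have $\Delta_k\le3w$. Far arms have $\Delta_{k_0}\le w<v_k\le\Delta_k\le3v_k$.*

*(iii) $\lambda\le\max\{1,L^{-1}\sum_kn_k\Delta_k\}$.*

*(iv) If $s$ is $\ell$-ripe and unsettled, then $w\le9\sqrt L/\min\{\sqrt\ell,\lambda\}$.*

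*Proof.* An optimal arm $k_*$ has $\tilde x_{k_*}+r_{k_*}\ge\omega_{k_*}\ge\omega_{k_0}\ge\underline x$, so it is a contender. Also $\omega_{k_*}\le\underline x+2r_{k_*}\le\underline x+w/3$. A contender has $\omega_k\ge\underline x-4r_k\ge\underline x-2w/3$. This proves (i).

Every arm has $\Delta_k\ge v_k$. A non-contender has $v_k>2r_k$, so $\Delta_k\le v_k+2r_k+w/3\le2v_k+w$. Together with (i), this proves (ii).

Part (iii) follows from $(v_k/r_k)^2\le n_k\Delta_k^2/L$ and $\Delta_k\le1$. Part (iv) follows from the definition of ripeness. □

Call a state *feasible* if its rounded counts are at most $T$ and its box contains a mean vector of the population.

**Lemma C.4.** *For a population in $\mathcal P(\beta,\gamma)$ and $\Lambda\ge1$, the number of feasible unsettled states with $\lambda\le\Lambda$ is $\tilde O(\min\{T^\beta,\sqrt T\Lambda^{(K-2)/2}\})$.*

*Proof.* There are $\tilde O(1)$ choices of $\tilde n$. Given $\tilde n$, each mean vector lies in $\tilde O(1)$ boxes, which gives the first bound.

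For the second bound, also fix the leader and one other contender. By feasibility, $\tilde x_{k_0}$ has $\tilde O(\sqrt T)$ possible values, and it determines $\underline x$. The other contender has $\tilde x_k\in[\underline x-3r_k,\underline x+r_k]$, which leaves $\tilde O(1)$ values. Each remaining arm has $\tilde x_k\in[\underline x-(1+\sqrt\Lambda)r_k,\underline x+r_k]$, which leaves $\tilde O(\sqrt\Lambda)$ values. □

### C.2 PROOF OF THEOREM 4.1 (LOWER BOUND ON THE NUMBER OF AGENTS)

Let $u_*$ attain the maximum in (1). Put $u=\min\{u_*,1/2-\iota\}$ if $M\ge\sqrt T$, and $u=0$ otherwise. Set
$$n_1=\lfloor T^{1/2-\iota}\rfloor,\qquad n_2=\lceil T^{u/2-\iota}\rceil,\qquad m=\lfloor T^{1-2u-2\iota}\rfloor .$$
A *cell* specifies $\omega_1\in\{\frac12+\frac l{4n_1}:0\le l<n_1\}$ and, for each $k\ge3$, $\omega_k\in\{\frac l{4n_2}:0\le l<n_2\}$. Keep $n=\min\{\lfloor T^\beta\rfloor,n_1n_2^{K-2}\}$ cells.

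Declare $\lceil MT^{-u}\rceil\le2MT^{-u}$ agents *active*, and give the others the vector $(1,0,\dots,0)$. We place at most $m$ active agents in each cell. There is room if $M<\sqrt T$, since then $m\ge M$. Otherwise, since the bracket in (1) is $K$-Lipschitz in $u$,
$$nmT^u\ge\tfrac14T^{\alpha-3K\iota}\ge2M.$$
Each active agent has $\omega_2=\omega_1\pm\delta$, where $\delta\le1/8$ and the signs are specified below. There are at most $2n+1\le3T^\beta$ distinct vectors, and every suboptimal arm has gap at least $\delta$.

The oracle first pulls arm 1 for $Ln_1^2$ rounds. Except with negligible probability, this identifies $\omega_1$, and inactive agents then stay on arm 1. If $n_2>1$, active agents next pull each arm $k\ge3$ for $Ln_2^2$ rounds, at cost $\tilde O(T^{u-2\iota})$. Except with negligible probability, every active agent now knows her cell.

**Proof of (ii).** Let $\delta=T^{u-1+\iota}/8$, and give each cell one independent uniform sign. The oracle knows the signs, so it commits to the best arm once the cell is identified. For every choice of signs,
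$$\mathrm B_T\le2T^{-u}\left(Ln_1^2\delta+\tilde O(T^{u-2\iota})\right)+o(1)=o(1).$$
Flipping one cell's sign gives KL divergence at most $2\delta^2mT\le1/32$ between the laws of the whole history. The total variation distance is thus at most $1/8$. Averaged over signs, each active agent errs in each round with probability at least $7/16$. So some choice of signs gives $\mathrm R_T\ge\frac7{16}T^{1-u}\delta\ge T^\iota/20$.

**Proof of (i).** Let $\delta=T^{-u}/8\ge T^{-\gamma}/8$. Give each active agent, independently, the sign $+$ with probability $p=T^{2u-1+\iota}$. Note that $pm\le T^{-\iota}$.

If an agent's cell contains no $+$ agent, the oracle commits to arm 1. Otherwise it tests arm 2 with $\lceil L/\delta^2\rceil$ pulls and commits to the better arm. Hence
$$\mathbb E\,\mathrm B_T\le2T^{-u}\left(pLn_1^2\delta+\tilde O(T^{u-2\iota})+2pmL/\delta\right)+o(1)=o(1).$$

Now fix an active agent and all other agents' signs. Let $P_\pm$ be the laws under her two signs. Let $X$ count her pulls of arm 2, and put $y=\mathbb E_-X$.

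If $2\delta^2y>\frac\iota2\ln T$, her expected regret is at least $(1-p)\delta y\ge\iota T^u\ln T$.

Otherwise, Markov's inequality gives $P_-(X>T/2)=\tilde O(T^{-2\iota})$. Lemma C.1 then gives $P_+(X\le T/2)\ge T^{-\iota/2}/4$. Her expected regret is at least
$$p\,\delta\,T^{1-\iota/2}/8=T^{u+\iota/2}/64\ge\iota T^u\ln T.$$

In both cases, averaging over agents gives $\mathbb E\,\mathrm R_T\ge\iota\ln T\ge\frac\iota2(\ln T)\,\mathbb E[\mathrm B_T+1]$. Some realization satisfies (i). □

### C.3 PROOF OF THEOREM 4.2 (LOWER BOUND ON THE FACTOR)

Let $H=\lfloor\log_2(K-2)\rfloor$, $\tau=T^{1/(H+2)}$, $\delta=1/(8H)$ and $t_l=\lfloor\tau^{l-1/2}\rfloor$. Fix $A_0\subseteq\{3,\dots,K\}$ of size $2^H$. For $l=1,\dots,H$, let $A_l$ be a uniformly random half of $A_{l-1}$. Fix an integer $z>4(H+2)(a+3)$.

Given these sets, draw the agents independently from the following law $G_0$. Arm 1 has mean
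$$\tfrac12+\sum_{l=1}^{H+1}\tau^{-l/2}U_l.$$
Given the agent's class, the *digits* $U_l$ are independent $\mathrm{Binomial}(z,1/2)$ variables, each conditioned on a prescribed parity. The classes are as follows, and unspecified means are $0$.

- For each $1\le l\le H$ and $A\subseteq A_0$, class $(l,A)$ has probability $p_l=\tau^{-l}L^{-2}$. Arm 2 has mean $\frac12+\delta$, and arms in $A$ have mean $\frac14$. Exactly one digit is odd: digit $l+1$ if $A=A_l$, and digit $l$ otherwise.
- With the remaining probability $1-o(1)$, the agent is *ordinary*. Arm 2 has mean $\frac12-\delta$, and all digits are even.

**The oracle.** Pull the unique arm of $A_H$ for $\lceil128\ln\tau\rceil$ rounds. Raise an alarm if its empirical mean exceeds $1/8$. This test of whether the mean is $0$ or $1/4$ errs with probability at most $1/\tau$.

Then pull arm 1. After $\lceil L\tau^l\rceil$ pulls, the first $l$ digits can be read with negligible error. Raise an alarm if one of them is odd. On an alarm, test arm 2 with $\lceil L/\delta^2\rceil$ pulls and commit to the better arm.

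False alarms cost $\tilde O(1/\tau)$. Class $(l,A)$ with $A\ne A_l$ contributes $O(p_lL\tau^l)=o(1)$ regret on arm 1. Since $A_H\subseteq A_l$, class $(l,A_l)$ contributes $O(p_l\tau^{-1}L\tau^{l+1})=o(1)$. Hence $\mathbb E[\mathrm B_T+1]\le C\ln\tau$.

**Digits are invisible early.** Change the parity of one digit, of index at least $l$, for one agent. The sample mean of her first $t_l$ rewards from arm 1 is sufficient for that arm's mean. Condition on her other digits and multiply the sample mean by $\sqrt{t_l}$. The two densities then differ by $2^{1-z}$ times a $z$-th finite difference of the standard normal density $\phi$, with step at most $\tau^{-1/4}$. Their $L^1$ distance is at most $\|\phi^{(z)}\|_1\tau^{-z/4}$.

By the choice of $z$, changing such parities for all agents changes the law of the history up to round $t_l$ by at most $T^{-2}$ in total variation.

Fix an agent, and let $n_k(t)$ count her pulls of arm $k$ by round $t$. Let $P_0$ be the law conditional on her being ordinary, with expectation $\mathbb E_0$. Put $y_l=\mathbb E_0\sum_{k\in A_l}n_k(t_{l+1})$.

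Given $A_1,\dots,A_{l-1}$, the later sets affect only digits of index at least $l$. So $\mathbb E_0\sum_{k\in A_l}n_k(t_l)\le y_{l-1}/2+1$. Summing over the intervals $(t_l,t_{l+1}]$,
$$\mathbb E_0\sum_{k\in A_0}n_k(T)\ge y_0+\sum_{l=1}^H\left(y_l-\frac{y_{l-1}}2-1\right)\ge\frac12\sum_{l=1}^Hy_l-H.\tag{2}$$

**Each $y_l$ must be large.** Suppose her expected regret is at most $\frac H6\ln\tau$. Then $\delta\,\mathbb E_0n_2(T)\le\frac H3\ln\tau$.

Let $P_l$ be the law conditional on her class being $(l,A_l)$, and let $E=\{n_2(t_{l+1})>t_{l+1}/2\}$. The regret assumption gives
$$P_0(E)=\tilde O(1/t_{l+1}),\qquad P_l(E^c)=\tilde O(1/(p_lt_{l+1}))=\tilde O(\tau^{-1/2}).$$
The second bound remains true if we make her digit $l+1$ even. After that change, the two experiments differ only in her means on arm 2 and on $A_l$. Apply Lemma C.1 to the joint laws of the hidden variables and the history up to round $t_{l+1}$. For large $T$,
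$$\tfrac13\ln\tau\le2\delta^2\,\mathbb E_0n_2(T)+\frac{y_l}{32}\le\tfrac1{12}\ln\tau+\frac{y_l}{32}.$$
So $y_l\ge8\ln\tau$. By (2), when ordinary she makes at least $3H\ln\tau$ pulls in $A_0$ in expectation. Each costs at least $1/2$, which contradicts the assumption.

Therefore $\mathbb E\,\mathrm R_T\ge\frac H6\ln\tau\ge c(\ln K)\,\mathbb E[\mathrm B_T+1]$, and some realization proves the theorem. □

### C.4 PROOF OF THEOREM 4.3 (REGRET UPPER BOUND)

Write $B=\mathrm B_T$. Let $J=\tilde O(1)$ be the number of steps that begin within the horizon. The hypothesis on $M$ gives
$$N\ge T^{\alpha+\varepsilon K/2}\ge T^{\alpha+(K+2)\xi},\qquad N_h\le2NT^{-h\xi}\quad(h\le D).\tag{3}$$
There are $\tilde O(N)$ jobs. Some agent receives more than $q$ of them with probability at most $\tilde O(N(N/M)^q)=\tilde O(T^{-K})\le1/T$.

We analyze the ideal process in which every job is served and step $J$ is completed. Its average regret is at least $\mathrm R_T-1$. Since $\sum_{j\le J}\ell_j\le T/(2(q+1)K)$, every stack draws fewer than $T$ entries. We decompose
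$$\mathrm R_T\le1+\underbrace{\tfrac1M\mathbb E[\text{regret of personal stacks and spare rounds}]}_{(I)}+\underbrace{\tfrac1M\mathbb E[\text{regret of jobs}]}_{(II)}.\tag{4}$$

Consider a *generic stack* of height $D$. It has a fresh vector $\omega\sim G$ and fresh tapes, and it follows the tables without influencing them. Its bottom tier has the law of a uniformly random agent's personal stack. Its lower tiers also describe a job's stack up to the job's last step.

A stack is *typical* if, for every arm $k$ and $n\le T$, the mean of the first $n$ entries of tape $k$ is within $\frac12\sqrt{L/n}$ of $\omega_k$. This fails with negligible probability. In a typical stack, $\omega$ lies in the box of every state visited.

For fixed $h$ and $j$, let $\mathbb E_s$ denote expectation for the generic stack given the tables and the event $\{S_j^h=s,\ \omega\in\Theta(s)\}$. Define
$$d_k(s)=\mathbb E_s\Delta_k,\qquad g(s)=\min_kd_k(s).$$
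We set $\mathbb E_s=0$ if the event is null. We often omit the indices $h,j$ and write $S=S_j^h$. Put
$$\Gamma_h=\sum_{j\le J}\ell_j\,\mathbb E\,g(S_j^h),\qquad\mathcal E_h=\sum_{j\le J}\ell_j\,\mathbb E\,e(S_j^h),\qquad\Gamma_{D+1}=\mathcal E_{D+1}=0.$$
Let $Q_h$ be the expected regret of all tape entries drawn by tiers $0,\dots,h$. Then $Q_0\le\dots\le Q_D\le T$.

We use three lemmas, whose proofs are deferred to the end of this subsection.

**Lemma C.5.** *$\Gamma_h\le CD(B+1)$ for every $h$.*

**Lemma C.6.** *$\mathcal E_h=\tilde O\big(T^{-2\xi}(Q_h+T^{h\xi})\big)$ for every $h\le D$.*

**Lemma C.7.** *(i) $\sum_j\ell_j\,\mathbb E\,\Delta_{b(S_j^h)}\le2\Gamma_h+\mathcal E_h+1$.*

*(ii) For $h<D$, $Q_h\le CK\big(1+\sum_{h'\le h}\Gamma_{h'}+\sum_{h'\le h+1}\mathcal E_{h'}\big)$.*

*(iii) The expected regret of team $(h,j)$ in Phases 2 and 3 is at most $CKN_h(1+\Gamma_h+\mathcal E_h+\Gamma_{h+1}+\mathcal E_{h+1})$.*

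For $h<D$, these lemmas give
$$Q_h=\tilde O\big(B+1+T^{-2\xi}(Q_{h+1}+T^{(h+1)\xi})\big).$$
Downward induction from $Q_D\le T^{D\xi}$ yields
$$Q_h=\tilde O(B+T^{h\xi}),\qquad\mathcal E_h=\tilde O\big(T^{-2\xi}(B+T^{h\xi})\big).\tag{5}$$
In particular, $\mathcal E_0+\mathcal E_1=o(B+1)$.

**Bounding term (I)** Step $j$ has at most $4(q+1)K\ell_j$ spare rounds, and $\ell_j\le2\ell_{j-1}$. By Lemmas C.5 and C.7,
$$(I)\le Q_0+CqK(1+\Gamma_0+\mathcal E_0)\le CqKD(B+1).\tag{6}$$

**Bounding term (II)** By (5) and Lemma C.7, a job of tier $h$ costs $\tilde O(B+T^{(h+1)\xi})$ on average, including its stack. Summing over teams and using (3),
$$(II)=\tilde O\big(NT^\xi(B+1)/M\big)=o(B+1).\tag{7}$$

Since $qD\le C\varepsilon^{-2}$, substituting (6) and (7) into (4) proves Theorem 4.3. □

It remains to prove Lemmas C.5–C.7. We need two auxiliary facts. The first says that rounding a record barely changes the posterior.

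Let $\mathcal F_j^h$ be generated by the tables, the generic stack's past rounding randomness, and the entries held by its tier $h$ after Phase 1 of step $j$. These $\sigma$-fields increase in both $h$ and $j$.

**Lemma C.8.** *Let $Y\in[0,1]$ and an arm $A$ be $\mathcal F_j^h$-measurable. Each of $\mathbb E[Y\Delta_A]$ and $\mathbb E[Yd_A(S)]$ is at most $1+\eta$ times the other, plus a negligible term.*

*Proof.* The tables are independent of the generic $\omega$ and its tapes. Tiers $0,\dots,h$ select entries using only entries they have already seen. So the posterior given $\mathcal F_j^h$ is $G$ reweighted by $\exp(-\frac12\sum_kn_k(x_k-\omega_k)^2)$.

For $\omega\in\Theta(s)$, the rounding rules give
$$\big|n_k(x_k-\omega_k)^2-\tilde n_k(\tilde x_k-\omega_k)^2\big|\le7L^{-3}\tilde n_kr_k^2=7L^{-2}.$$
Take two histories with state $s$, and condition their posteriors on $\Theta(s)$. The ratio of the resulting densities is at most $e^{16K/L^2}\le1+\eta$. The law of $\omega$ under $\mathbb E_s$ is a mixture of such posteriors. This proves the claim with the indicator of $\{\omega\in\Theta(S)\}$ inserted. Removing the indicator has a negligible effect. □

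The second fact describes the tables. For $h<D$ and unsettled $s$, define $b',e',\tilde b,\tilde e$ for the generic stack as in Phase 3, and put $Z=\Delta_{\tilde b}-\tilde e$. In all other cases put $Z=0$.

**Lemma C.9.** *Except with negligible probability, the following hold for all $h,j,s,k$:*

*(a) $d_b\le(1+3\eta)g+e/2$;*

*(b) $\rho_kd_k\le C(g+e+\mathbb E_se')$, if $h<D$;*

*(c) $g\le9\rho_kd_k+(1+3\eta)(\mathbb E_sZ)_+$;*

*(d) the group's regret in Phase 2 is at most $CKm(\ell(g+e)+1)$.*

*Proof.* In a settled state, $d_b=g=0$ by Lemma C.3, and all claims hold. In any state, (c) is trivial when $\rho_k=1$.

For a thin group, $e=2w$ and $g\le d_b\le w$. Near arms have $\rho_k=1$ and $d_k\le3w$. For $h<D$, far arms have $\rho_kd_k\le3e$, and $\rho_kd_k\ge e$ whenever $\rho_k<1$. All claims follow.

Now consider thick groups. Condition on the tables of earlier steps and, for $h<D$, on the Phase 2 output of team $(h+1,j)$. Team $(h,j)$ has influenced none of these. Its jobs are therefore independent copies of the generic stack, even if some belong to the same agent. Condition also on their states and on their vectors lying in the corresponding boxes. The members of group $s$ are then i.i.d. with the law underlying $\mathbb E_s$.

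Write bars for group averages. The variables $\Delta_k$ for near $k$, $\Delta_{\tilde b}$ and $\tilde e$ all lie in $[0,3w]$. There are polynomially many nonempty groups. So by Lemma C.2, except with negligible probability, each such variable $X$ satisfies
$$|\bar X-\mathbb E_sX|\le\eta\,\mathbb E_sX+f.\tag{8}$$
By Gaussian tails, we may also assume that every pooled mean of $t$ pulls per member is within $\sigma_t$ of the average of the corresponding true means.

For near $k$, let $\delta_k=\bar\Delta_k-\min_{k'\text{ near}}\bar\Delta_{k'}$. An arm with $\delta_k=0$ is never removed. Hence the deficit of an active arm after pass $t$ is within $2\sigma_t$ of $\delta_k$. Consequently:

- a removed arm has $p_k/2\le\delta_k\le3p_k/2$;
- an arm that survives pass $t$ has $\delta_k\le6\sigma_t$;
- $\delta_b\le2f$.

By Lemma C.3, $g$ is attained at a near arm. So (8) gives $\bar\Delta_k\le\delta_k+(1+\eta)g+f$ for near $k$. Summing over passes, with $\sum_{t\le\ell}\sigma_t\le2\ell f$ and $e=10f$, proves (d). Also,
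$$(1-\eta)d_b\le\bar\Delta_b+f\le(1+\eta)g+4f,$$
which proves (a).

The same bounds give $d_k\le C(p_k+g+e)$ for near arms, and Lemma C.3 gives it for far arms. Hence $\rho_kd_k\le C(\theta+g+e)$. Moreover, $\hat\delta\le\bar\Delta_b+2f\le2g+5f$ and $\bar e\le2\mathbb E_se'+f$. This proves (b).

For (c), suppose that $\rho_k<1$, so that $p_k>\theta\ge10f$. A far arm has $p_k\le d_k$. A near arm was removed, so $p_k\le2\bar\Delta_k\le2(1+\eta)d_k+p_k/5$. In both cases $p_k\le3d_k$, and therefore $\theta\le3\rho_kd_k$. Finally, (8) gives
$$\begin{aligned}(1-\eta)g&\le\bar\Delta_b+f\le\hat\delta+\bar\Delta_{\tilde b}+3f\\&\le\hat\delta+4f+(1+\eta)(\mathbb E_sZ+\mathbb E_s\tilde e)\\&\le\hat\delta+2\bar e+6f+(1+\eta)\mathbb E_sZ\\&\le2\theta+(1+\eta)\mathbb E_sZ.\end{aligned}$$
This proves (c). □

Below we omit negligible additive terms. This is legitimate because gaps are at most $1$ and $e\le12\sqrt L$.

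*Proof of Lemma C.5.* Choose a deterministic policy $\pi$ with Bayes regret at most $B+1$ under $G$. Run it, in thought only, on the generic stack's tapes for $T$ rounds. Let $n_k^\pi$ be its final counts.

Fix $h$. At step $j$, replay $\pi$ on the entries held by tier $h$ until it requests an entry that the tier lacks. Let $a_j$ be the arm of that request. The tier holds fewer than $T$ entries, so such a request occurs. The arm $a_j$ is $\mathcal F_j^h$-measurable, and $n_{a_j}<n^\pi_{a_j}$.

Call step $j$ *capped* if $n_{a_j}+\ell_j\rho_{a_j}$ exceeds the smallest power of two greater than $n_{a_j}$.

*Uncapped steps.* Every entry of tape $a_j$ bought by tier $h$ in step $j$ has index at most $2n_{a_j}\le2n_{a_j}^\pi$. The tier buys no entry twice. So these purchases cost at most $2\sum_kn_k^\pi\Delta_k$ in total. In an uncapped step, their conditional expected number is $\ell_j\rho_{a_j}$. By Lemma C.8,
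$$\sum_j\ell_j\,\mathbb E\big[\mathbb 1\{\text{uncapped}\}\,\rho_{a_j}d_{a_j}\big]\le2(1+\eta)(B+1).\tag{9}$$

*Capped steps.* Each capped step brings a count to a new power of two. So there are at most $\kappa=K\log_2(2T)$ of them. None occurs in the first window, where $\ell_j=1$.

Consider a later window $W$ and any step $j'$ of the preceding window. Let $A$ attain $g(S_{j'}^h)$. Applying Lemma C.8 at the steps of $W$ and then at $j'$,
$$\sum_{j\in W}\mathbb E\big[\mathbb 1\{\text{capped}\}\,g(S_j^h)\big]\le2\kappa\,\mathbb E\Delta_A\le4\kappa\,\mathbb E\,g(S_{j'}^h).$$
Multiply by $2\ell_{j'}$, average over the $L$ choices of $j'$, and sum over windows. Capped steps contribute at most $(8\kappa/L)\Gamma_h=o(1)\Gamma_h$ to $\Gamma_h$.

*Passing to the next tier.* Let $h<D$ and $Y=\mathbb 1\{\mathbb E_SZ>0,\ e'<3w(S)\}$. This variable is $\mathcal F_j^{h+1}$-measurable, because tier $h+1$ holds all entries of tier $h$.

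When $\omega\in\Theta(S)$, Lemma C.3 gives $\Delta_{\tilde b}\le\min\{\Delta_{b'},3w\}$. Thus $Z\le0$ if $e'\ge3w$, and $Z\le\Delta_{b'}-e'$ otherwise. By Lemmas C.8 and C.9(a) at tier $h+1$,
$$\begin{aligned}\mathbb E(\mathbb E_SZ)_+&\le\mathbb E[Y(\Delta_{b'}-e')]\\&\le\mathbb E\big[Y\big((1+\eta)d_{b'}(S_j^{h+1})-e'\big)\big]\\&\le(1+5\eta)\,\mathbb E\,g(S_j^{h+1}).\end{aligned}\tag{10}$$
Note that the higher tier's error allowance has cancelled.

Now apply Lemma C.9(c) with $k=a_j$ in the uncapped steps. With (9) and (10), we obtain
$$(1-o(1))\Gamma_h\le19(B+1)+(1+o(1))\Gamma_{h+1}.$$
Iterating at most $D+1$ times proves the lemma. □

*Proof of Lemma C.6.* Fix $j$, write $\ell=\ell_j$, and condition on the tables of earlier steps. Let $P(s)$ be the probability that $S_j^h=s$. Settled states contribute zero, and infeasible states contribute a negligible amount. So consider a feasible, unsettled, $\ell$-ripe state $s$.

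Its group size $m$ is $\mathrm{Binomial}(N_h,P(s))$, so $\mathbb E[1/(m+1)]\le1/(N_hP(s))$. For every $m\ge0$,
$$e(s)\le20\sqrt{\frac L{(m+1)\ell}}+\frac{20L^3w}{m+1}.$$
Put $\zeta=T^{2\xi}$ and $\lambda'=\min\{\lambda,\sqrt\ell\}$. Jensen's inequality, the AM–GM inequality and Lemma C.3(iv) give
$$\ell P(s)\,\mathbb E\,e(s)\le20\sqrt{\frac{L\ell P(s)}{N_h}}+\frac{20L^3\ell w}{N_h}=\tilde O\left(\frac{P(s)\lambda}{\zeta}+\frac{\zeta T}{N_h\lambda'}\right).\tag{11}$$
If $\lambda>\zeta\sqrt\ell$, then $\ell e\le2\ell w\le18\sqrt L\,\lambda/\zeta$. For such states the second term of (11) is not needed.

Feasible states have $\lambda\le T$, so atypical stacks have a negligible effect on the first terms. By Lemma C.3(iii), these terms sum in expectation to $\tilde O((1+Q_h)/\zeta)$.

The states that need the second term have $\lambda\le\zeta\lambda'$. They have two contenders, so Lemma C.3(i) forces $w\ge T^{-\gamma}/8$. Hence $\lambda'\le\min\{\sqrt T,72\sqrt L\,T^\gamma\}$. Group these states dyadically by $\lambda'\in[x,2x)$. By Lemma C.4 and (1),
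$$\sum_s\frac T{\lambda'}=\tilde O\left(\max_x\frac Tx\min\left\{T^\beta,\sqrt T(\zeta x)^{(K-2)/2}\right\}\right)=\tilde O\big(\zeta^{(K-2)/2}T^\alpha\big).$$
The second terms therefore sum to $\tilde O(T^{\alpha+K\xi}/N_h)$, which is $\tilde O(T^{(h-2)\xi})$ by (3). Summing over the $\tilde O(1)$ steps proves the lemma. □

*Proof of Lemma C.7.* Part (i) follows from Lemma C.9(a).

For (ii), let $V$ be the realized cost of all entries drawn by tiers $0,\dots,h$, and suppose the stack is typical. Consider a ripening increment of arm $k$ in Phase 1. It occurs at a count $1\le n_k<\lambda^2$. So $\lambda>1$, and Lemma C.3(iii) gives $n_k<(V/L)^2$. The arm is a contender of largest radius, so $\Delta_k\le6r_k\le9\sqrt{L/n_k}$.

Summing over counts, arms and tiers, ripening costs at most $18K(D+1)V/\sqrt L\le V/2$. The initial entries cost at most $K$. Hence $V$ is at most $2K$ plus twice the cost of purchases. By Lemma C.9(b), the expected purchase cost of tier $h'$ is at most
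$$\sum_{j,k}\ell_j\,\mathbb E[\rho_kd_k]\le CK(\Gamma_{h'}+\mathcal E_{h'}+\mathcal E_{h'+1}).$$
This proves (ii).

For (iii), sum Lemma C.9(d) over groups. Given the earlier tables, $g(s)$ is fixed and $e(s)$ is a nonincreasing function of the group size $m$. So $\mathbb E[m\,e(s)]\le\mathbb E[m]\,\mathbb E[e(s)]$, and Phase 2 costs at most $CKN_h(1+\Gamma_h+\mathcal E_h)$.

In Phase 3, a job costs at most $\ell_j\Delta_{b'}$, and its pair $(\omega,b')$ has the generic law. Part (i) at tier $h+1$ bounds this cost. □
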